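# A Theory of Universal Excess Risk Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under every fixed distribution, empirical risk minimization over a VC class has excess risk $o(n^{-1/2})$. Koltchinskii (2006) gave data-dependent bounds that capture this when the risk has a unique minimizer, and left open the case of multiple minima. We answer his question negatively for every infinite concept class, even for bounds that need only be valid asymptotically, one distribution at a time. We then determine, for every concept class, how tightly the excess risk can be bounded from data. The optimal slack is zero, is of order $n^{-1/2}$, vanishes arbitrarily slowly, or does not vanish, and we characterize the four cases. The main positive step is that the best error rate in a class has an asymptotically normal root-$n$ estimator if and only if the class shatters no infinite VCL tree.

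## 1. Introduction

Statistical learning theory bounds excess risk in two ways. Distribution-dependent bounds describe how fast an algorithm converges, and data-dependent bounds tell its user how good the returned predictor is. For a class $\mathcal H$ of binary classifiers with finite VC dimension, both are of order $n^{-1/2}$ in the worst case. Local Rademacher complexities extend this agreement to faster rates (Bartlett, Bousquet, and Mendelson, 2005; Koltchinskii, 2006a). In Koltchinskii's formulation, the rate depends on the set $\mathcal H(\delta)$ of classifiers with excess risk at most $\delta$, through its diameter in the pseudo-metric $P_X(f\ne g)$. This diameter has an empirical counterpart, and if it vanishes as $\delta\to0$ the resulting bound is $o(n^{-1/2})$.

When the risk has several minimizers, the diameter does not vanish and the bound stays at $n^{-1/2}$. Empirical risk minimization (ERM) still converges faster. Koltchinskii (2006a, Section 4) obtained sharper distribution-dependent bounds by replacing the diameter with a one-sided distance, which in our setting is
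$$\sup_{f\in\mathcal H(\delta)}\ \inf_{g\in\mathcal H(\delta')}P_X(f\ne g),\qquad \delta'<\delta. \tag{1}$$
He reported, however, that he was "unable to design a data-dependent version of such complexities" (Koltchinskii, 2006b). Can the data certify the faster convergence?

We prove that they cannot. We work in the universal framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), so a bound may fail for an arbitrarily long, distribution-dependent initial period, and may be off by a distribution-dependent constant. Even so, for every infinite class, every valid bound is at least of order $n^{-1/2}$ on some finitely supported distribution. On that distribution, ERM is exactly optimal except with exponentially small probability. For classes such as thresholds on the line, no other learning algorithm avoids this.

We then ask what the data can certify. The *slack* of a bound is the amount by which it exceeds the true excess risk. The optimal slack obeys a tetrachotomy. It is zero for finite classes, and of order exactly $n^{-1/2}$ for infinite classes that shatter no infinite VCL tree. For the remaining classes it vanishes arbitrarily slowly if the class is universal Glivenko–Cantelli, and otherwise it cannot be made to vanish.

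**Background:** The $o(n^{-1/2})$ behavior of ERM also appears in Luedtke and Chambaz (2020) and Hanneke and Xu (2025). Hanneke and Moran (2026) showed that some learner achieves this rate whenever the class shatters no infinite VCL tree. They also showed that an infinite Littlestone tree rules out every fixed rate $R(n)=o(n^{-1/2})$. They do not consider data-dependent bounds or estimation of the best error rate.

Bartlett, Mendelson, and Philips (2010) showed, with specially constructed classes, that the behavior of ERM cannot always be recovered from a sample. Müller, Luo, and Barber (2025) studied lower confidence bounds on the best error rate that are valid at every sample size. Our lower bounds apply to arbitrary fixed classes and need only asymptotic validity.

Root-$n$ inference on an optimal value is understood under Donsker or margin conditions (Luedtke and van der Laan, 2016; Luedtke and Chambaz, 2020). At the other extreme, the Bayes error cannot be estimated at any rate (Antos, Devroye, and Györfi, 1999). Theorem 4 gives the exact boundary for binary classification.

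**Technical contributions and challenges:** We build on two ideas of Hanneke and Moran (2026).

The first is that a single distribution can conceal a nearly fair coin at every level of an infinite tree. Their distributions have a unique minimizer, so data-dependent bounds of order $o(n^{-1/2})$ do exist for them. We instead make the coins exactly fair, wait until the bound commits to a small value, and then tilt the coins imperceptibly. Repeating this forever produces one distribution on which the bound fails infinitely often.

The second is to relabel a short batch in every possible way, obtain a model of finite VC dimension from each labeling, and keep the first model that is not detectably worse than the others. (Relabeling also appears in Hopkins, Kane, Lovett, and Mahajan, 2022.) Their models are partial concept classes, and their learner may outperform every member of $\mathcal H$. This is harmless for learning, but it biases an estimate of the best error in $\mathcal H$. We show that the models can be taken to be total classes inside the pointwise closure of $\mathcal H$ (Lemma 11). The $o(n^{-1/2})$ rate within such a model is then what a central limit theorem requires.

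## 2. Summary of the Main Results

We use the measurability conventions of Bousquet et al. (2021). The instance space $\mathcal X$ is Polish, and $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a nonempty Polish space $\Theta$ and a Borel map $h:\Theta\times\mathcal X\to\{0,1\}$. Learners and statistics are universally measurable.

For a distribution $P$ on $\mathcal X\times\{0,1\}$ and a learner $\hat h_n$ trained on $n$ i.i.d. examples, write
$$\mathrm{er}_P(h)=P(h(X)\ne Y),\qquad L_P=\inf_{h\in\mathcal H}\mathrm{er}_P(h),\qquad \mathcal E_n=\mathrm{er}_P(\hat h_n)-L_P.$$
An *ERM* is a learner that returns a member of $\mathcal H$ with the fewest training mistakes. We write $\mathbf P_P$ for probability when the examples are drawn from $P$, and $a^+=\max\{a,0\}$. Fix $\alpha\in(0,1)$.

- A **certificate** is a sequence of real statistics $\hat\delta_n$ of $2n$ i.i.d. examples: the $n$ training examples and $n$ held-out examples.
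- It is **valid** if $\liminf_n\mathbf P_P(\mathcal E_n\le\hat\delta_n)\ge1-\alpha$ for every $P$.
- Its **slack** is $(\hat\delta_n-\mathcal E_n)^+$.

Allowing held-out examples only strengthens our lower bounds. The first theorem answers Koltchinskii's question.

**Theorem 1.** *Suppose that either*

*(a) $\mathcal H$ is infinite and $\hat h_n$ is an ERM, or*

*(b) $\mathcal H$ shatters an infinite Littlestone tree and $\hat h_n$ is any learner.*

*Let $\hat\delta_n$ be a certificate such that every $P$ has a constant $C_P$ with $\liminf_n\mathbf P_P(\mathcal E_n\le C_P\hat\delta_n^+)\ge1-\alpha$. Then for every $\beta\in(\alpha,1)$ there are a finitely supported distribution $Q$ and $\epsilon>0$ such that*
$$\mathbf P_Q\big(\hat\delta_n>\epsilon/\sqrt n\big)>1-\beta\qquad\text{for all sufficiently large }n.$$

Under a finitely supported distribution, the distance (1) is zero for small $\delta$, and Koltchinskii's refined bound is of order $1/n$ up to logarithmic factors. Every data-dependent version of it must therefore lose a factor of nearly $\sqrt n$.

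**Corollary 2.** *Some learner has a valid certificate with $\hat\delta_n^+=o_P(n^{-1/2})$ for every $P$ if and only if $\mathcal H$ shatters no infinite Littlestone tree.*

The next theorem covers every class. Each bound on the slack is understood to be required under every $P$.

**Theorem 3.** *Let $\hat h_n$ be any ERM for $\mathcal H$. Exactly one of the following cases applies.*

- *$\mathcal H$ is finite. Then a valid certificate with zero slack exists.*
- *$\mathcal H$ is infinite and shatters no infinite VCL tree. Then some valid certificate has slack $O_P(n^{-1/2})$, and none has slack $o_P(n^{-1/2})$.*
- *$\mathcal H$ shatters an infinite VCL tree and is universal Glivenko–Cantelli. Then some valid certificate has slack $o_P(1)$, and none has slack $O_P(R(n))$ for any fixed $R(n)\to0$.*
- *$\mathcal H$ is not universal Glivenko–Cantelli. Then no valid certificate has slack $o_P(1)$.*

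*The last two items, and the upper bound in the second, hold for every learner.*

The upper bound in the second item comes from the following dichotomy.

**Theorem 4.** *If $\mathcal H$ shatters no infinite VCL tree, there is a statistic $\hat L_n$ of $n$ examples such that, for every $P$,*
$$\sqrt n\,(\hat L_n-L_P)\ \Rightarrow\ \mathcal N\big(0,\,L_P(1-L_P)\big).$$
*Otherwise there are no statistic $\hat L_n$ and rate $R(n)\to0$ with $\hat L_n-L_P=O_P(R(n))$ for every $P$.*

This is the limit law one would obtain by evaluating a known optimal classifier. It requires no uniqueness, margin or Donsker condition. When $0<L_P<1$, the usual binomial confidence interval around $\hat L_n$ has exact asymptotic coverage.

Section 6 proves Theorem 1 and Corollary 2. Sections 7 and 8 prove Theorem 4, and Section 9 completes the proof of Theorem 3.

## 3. Additional Definitions and Notation

A *sample* is a finite sequence in $\mathcal X\times\{0,1\}$, and $\sigma\tau$ denotes the concatenation of samples $\sigma$ and $\tau$. A sample is *realizable* by a class if some member agrees with it. An infinite sequence is realizable if all its prefixes are. We write $\widehat{\mathrm{er}}_t$ for the empirical error on the first $t$ examples, and $\widehat{\mathrm{er}}'_n$ for the empirical error on the held-out examples.

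An **infinite Littlestone tree** is a complete infinite binary tree with a point of $\mathcal X$ at each node, whose two outgoing edges correspond to the two labels of that point. In an **infinite VCL tree**, each node at level $k\ge1$ carries $k$ points and has $2^k$ outgoing edges, one per labeling. The class *shatters* a tree if every branch gives a realizable sequence. The points along a branch of a shattered tree are necessarily distinct.

A sequence $(x_i,y_i)_{i\ge1}$ is an **infinite eluder sequence** if for every $i$ some $h_i\in\mathcal H$ agrees with the first $i-1$ pairs and has $h_i(x_i)\ne y_i$. Such a sequence is realizable and its points are distinct.

The class is **universal Glivenko–Cantelli** (UGC) if $\mathbf E\sup_{h\in\mathcal H}|\widehat{\mathrm{er}}_n(h)-\mathrm{er}_P(h)|\to0$ for every $P$. By the entropy criterion of Vapnik and Chervonenkis (1971), this is equivalent to the usual definition in terms of the sets $\{x:h(x)=1\}$.

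Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in the compact product space $\{0,1\}^{\mathcal X}$. For a sample $\sigma$, the set $[\sigma]$ of all functions agreeing with $\sigma$ is closed and open.

Coupling and Pinsker's inequality give
$$\mathrm{TV}(P^{2n},Q^{2n})\le\min\Big\{2n\,\mathrm{TV}(P,Q),\ \sqrt{n\,\chi^2(P\|Q)}\Big\}. \tag{2}$$

Halfspaces in $\mathbb R^d$ fall in the second case of Theorem 3. So do monotone functions on $\mathbb N^2$, which have infinite VC dimension, and some classes that are not even countable unions of VC classes (Bousquet et al., 2021). The class of all functions on $\mathbb N$ falls in the third case. Indicators of finite subsets of $[0,1]$ fall in the fourth.

## 4. General Loss Classes

We first record what two standard devices, the two-point method and Baire's theorem, give in Koltchinskii's general setting. In this section only, $\mathcal F$ is a class of measurable $[0,1]$-valued losses and $\hat f_n\in\mathcal F$ is any learner. We write $Pf$ for the mean of $f$, and assume that $\mathcal E_n=P\hat f_n-\inf_{f\in\mathcal F}Pf$ is measurable.

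**Proposition 5.** *For every valid certificate there is a set $U$ of distributions, open and dense in total variation, with the following property. If $P\in U$ has two minimizers $f,g$ with $s=\|f-g\|_{L_2(P)}>0$, then for all large $n$,*
$$\mathbf P_P\Big(\hat\delta_n\ge\frac{\alpha s}{4\sqrt n}\Big)\ge1-5\alpha.$$
*If the certificate has coverage $1-\alpha$ at every sample size, $U$ can be taken to contain all distributions.*

**Proof.** Let $A_N$ be the set of $P$ with $\mathbf P_P(\mathcal E_n\le\hat\delta_n)\ge1-2\alpha$ for all $n\ge N$. Moving $P$ by $\epsilon$ in total variation changes $\mathcal E_n$ by at most $2\epsilon$ and the law of the data by at most $2n\epsilon$. Hence $A_N$ is closed. These sets cover the complete metric space of distributions, so the union $U$ of their interiors is dense. Under coverage at every sample size, $A_1$ is the whole space.

Let $P$ be interior to $A_N$. Put $\theta=\alpha/(2s\sqrt n)$ and $dP_\pm=(1\pm\theta(f-g))\,dP$. For large $n$ these are distributions in $A_N$, and (2) gives $\mathrm{TV}(P_\pm^{2n},P^{2n})\le\alpha/2$. So with $\mathbf P_P$-probability at least $1-5\alpha$, the value $\hat\delta_n$ bounds the excess risk of $\hat f_n$ under both $P_+$ and $P_-$. On that event,
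$$2\hat\delta_n\ge P_+(\hat f_n-g)+P_-(\hat f_n-f)=2P(\hat f_n-f)+\theta s^2\ge\frac{\alpha s}{2\sqrt n}.\qquad\blacksquare$$

Thus the diameter term cannot be removed from finite-sample bounds. This does not settle the asymptotic question, because all distributions with multiple minima may lie outside $U$. That happens for finite classes, where $\hat\delta_n=0$ is valid for ERM.

## 5. Supporting Lemmas

We use the following known results.

**Lemma 6** (Hanneke and Moran, 2026, Sections 5 and 7).

*(i) A class that shatters no infinite VCL tree is UGC.*

*(ii) If $\mathcal H$ is UGC, then for every $P$ it is totally bounded in the pseudo-metric $P_X(f\ne g)$. Moreover, there is a measurable $h^\star$ with $\mathrm{er}_P(h^\star)=L_P$ and $\inf_{h\in\mathcal H}P_X(h\ne h^\star)=0$.*

*(iii) If $\mathcal H$ shatters no infinite Littlestone tree, some learner has $\mathbf P_P(\mathcal E_n\le0)\to1$ for every $P$.*

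Item (iii) is established within their proof of the near-exponential rate. We need it only for Corollary 2.

**Lemma 7** (Hanneke, 2024). *Every infinite class has an infinite eluder sequence.*

**Lemma 8** (Talagrand, 1987). *If $\mathcal H$ is not UGC, there is a distribution $\mu$ on $\mathcal X$ such that, for every $N$, $\mu^N$-almost every $N$-tuple is shattered by $\mathcal H$.*

**Lemma 9** (see van der Vaart and Wellner, 1996, Chapters 2.3, 2.5, 2.6 and 2.14). *Let $F$ be a countable class of measurable classifiers with VC dimension at most $d$, where $d\ge1$. Put $Z_t(f)=\widehat{\mathrm{er}}_t(f)-\mathrm{er}_P(f)$ and*
$$V_t=\sup_{f\in F}|Z_t(f)|,\qquad W_t(r)=\sup\big\{|Z_t(f)-Z_t(f')|:f,f'\in F,\ P_X(f\ne f')\le r\big\}.$$
*Then $\mathbf EV_t\le C\sqrt{d/t}$ for a universal constant $C$. For each $\gamma>0$, the probability of $V_t>\gamma$ is exponentially small in $t$. Finally, $\lim_{r\to0}\limsup_t\sqrt t\,\mathbf EW_t(r)=0$.*

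Members of $\overline{\mathcal H}$ are not measurable by definition. The next lemma is a special case of the theory of stable sets (Talagrand, 1984), and we include a direct proof.

**Lemma 10.** *Let $\mathcal H$ be UGC, and fix $P$. Every $g\in\overline{\mathcal H}$ is measurable for the completion of $P_X$. For every finite set and every $\epsilon>0$, some $h\in\mathcal H$ agrees with $g$ on that set and has $P_X(h\ne g)\le2\epsilon$.*

*Consequently $\overline{\mathcal H}$ is totally bounded, its members have error at least $L_P$, and the supremum of $|\widehat{\mathrm{er}}_t-\mathrm{er}_P|$ is the same over $\overline{\mathcal H}$ as over $\mathcal H$.*

**Proof.** By Lemma 6(ii), $\mathcal H$ is a finite union of balls $B_f=\{h\in\mathcal H:P_X(h\ne f)\le\epsilon\}$ with $f\in\mathcal H$. So $g$ lies in the pointwise closure of one such ball $B_f$. Let $A=\{x:g(x)\ne f(x)\}$. On any points $x_1,\dots,x_t$, the function $g$ agrees with a member of $B_f$. Therefore
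$$\frac1t\sum_{i\le t}\mathbf 1_A(x_i)\le\epsilon+\sup_{h\in\mathcal H}\Big|\frac1t\sum_{i\le t}\mathbf 1[h(x_i)\ne f(x_i)]-P_X(h\ne f)\Big|.$$
Any probability measure extends to one more set so as to give that set its outer measure. Extend $P_X$ to $A$ in this way and integrate the inequality against the $t$-fold product. The expected supremum tends to zero, by the UGC property applied to the law of $(X,f(X))$. Hence $A$ has outer measure at most $\epsilon$.

Since $\epsilon$ is arbitrary, $g$ is measurable for the completion. Any member of $B_f$ that agrees with $g$ on the given finite set serves as $h$. $\blacksquare$

## 6. Root-$n$ Lower Bound

We prove Theorem 1 by building a realizable sequence in blocks, together with a distribution whose labels lean toward it. Each block first receives exactly fair labels, so that the risk has multiple minima. We wait for a sample size at which the certificate is small although the learner probably disagrees with the block. We then bias the labels toward the block, by an amount too small to detect but much larger than the certificate.

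**Proof of Theorem 1.** Suppose the conclusion fails for some $\beta>\alpha$. Then for every finitely supported $Q$ and every $\epsilon>0$,
$$\mathbf P_Q\big(\hat\delta_n\le\epsilon/\sqrt n\big)\ge\beta\quad\text{for infinitely many }n. \tag{3}$$
In case (a), fix an infinite eluder sequence by Lemma 7. In case (b), fix a shattered infinite Littlestone tree.

At the start of step $k$ we have blocks $\pi_1,\dots,\pi_{k-1}$ that form an initial segment of the sequence, or of a branch. We also have a finitely supported measure $D_k$ on $\mathcal X\times\{0,1\}$ of mass $1-w_k$, where $w_k>0$. Initially $D_1=0$, $w_1=1$ and $n_0=0$. In case (a) we maintain that $D_k$ is supported on the points of the earlier blocks and strictly favors their labels.

For a finitely supported distribution $\nu$ on $\mathcal X$, let $\bar\nu=\nu\times\mathrm{Bernoulli}(1/2)$ and $Q=D_k+w_k\bar\nu$.

*Choosing a block.* We claim that $\nu$ can be chosen as follows. For every large $n$ there is a continuation $\pi$ of length $k$, with points in the support of $\nu$, such that
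$$\mathbf P_Q(\hat h_n\text{ agrees with }\pi)\le1/k. \tag{4}$$

In case (b), let $\nu$ be uniform on the points in the first $k$ levels of the subtree at the current position. Every classifier agrees with exactly one of the $2^k$ continuations. So one of them satisfies (4).

In case (a), suppose $a$ pairs have been used. Let $\pi$ consist of the next $k$ pairs, and let $\nu(x_{a+i})$ be proportional to $\theta^{2i}$ for $1\le i\le k$. Let $T_i$ be the number of training examples equal to $(x_i,y_i)$ minus the number equal to $(x_i,1-y_i)$. Up to a term independent of $h$, the number of training mistakes of $h$ is
$$\sum_{i\le a+k}T_i\,\mathbf 1[h(x_i)\ne y_i].$$
With probability tending to one, $T_i\ge0$ for all $i\le a$. Then this sum is nonnegative for every $h$ that agrees with $\pi$. For the eluder witness $h_{a+i}$, the sum is at most $T_{a+i}+\sum_{i<l\le k}|T_{a+l}|$. If this bound is negative for some $i$, no ERM agrees with $\pi$.

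By the multivariate central limit theorem, the limit inferior of the probability that one of these bounds is negative is at least
$$\mathbf P\Big(\exists i\le k:\ G_i+\sum_{i<l\le k}\theta^{\,l-i}|G_l|<0\Big),$$
where the $G_i$ are independent standard normal variables. As $\theta\to0$ this tends to $1-2^{-k}>1-1/k$. So a small $\theta>0$ gives (4).

*Tilting the block.* Let $\nu_0$ be the smallest atom of $\nu$. Put $c=\nu_0/(2k^2)$ and $\epsilon_k=cw_k/(2k)$. Choose $n_k>n_{k-1}$ and a block $\pi_k$ satisfying both (4) and the inequality in (3) with $\epsilon=\epsilon_k$. Then the event
$$B_k=\big\{\hat\delta_{n_k}\le\epsilon_k/\sqrt{n_k}\ \text{ and }\ \hat h_{n_k}\text{ disagrees with }\pi_k\big\}$$
has $\mathbf P_Q(B_k)\ge\beta-1/k$.

Obtain $\nu'$ from $\bar\nu$ by moving mass $c/\sqrt{n_k}$ from $(x,1-y)$ to $(x,y)$, for each pair $(x,y)$ of $\pi_k$. The distribution $Q'=D_k+w_k\nu'$ satisfies
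$$\chi^2(Q'\|Q)\le2k\cdot\frac{w_k^2c^2/n_k}{w_k\nu_0/2}\le\frac1{k^2n_k}.$$
By (2), $\mathbf P_{Q'}(B_k)\ge\beta-2/k$. We end the step by setting
$$w_{k+1}=\frac{w_k}{2kn_k},\qquad D_{k+1}=D_k+(w_k-w_{k+1})\nu'.$$

*The limit.* The measures $D_k$ increase to a distribution $P$. It is within $w_{k+1}$ in total variation of the distribution $Q'$ from step $k$. By (2), $\mathbf P_P(B_k)\ge\beta-3/k$.

Put $\Delta(x)=|P(x,1)-P(x,0)|$. The points of the sequence $\pi_1\pi_2\cdots$ are distinct, so each is tilted exactly once, and no other point is tilted. Thus $\Delta$ vanishes off this sequence, the Bayes labels agree with the sequence, and every point $x$ of $\pi_k$ has
$$\Delta(x)=\frac{2c(w_k-w_{k+1})}{\sqrt{n_k}}\ge\frac{2k\epsilon_k}{\sqrt{n_k}}.$$
The error of a classifier exceeds the Bayes error by the sum of $\Delta(x)$ over the points where it disagrees with the sequence. The sequence is realizable and $\Delta$ is summable, so $L_P$ equals the Bayes error.

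On $B_k$ we therefore have $\mathcal E_{n_k}\ge2k\epsilon_k/\sqrt{n_k}>k\,\hat\delta_{n_k}^+$. Hence every constant $C$ satisfies
$$\liminf_n\mathbf P_P(\mathcal E_n\le C\hat\delta_n^+)\le1-\beta<1-\alpha,$$
contrary to the hypothesis. $\blacksquare$

**Proof of Corollary 2.** If there is no infinite Littlestone tree, take the learner of Lemma 6(iii) and $\hat\delta_n=0$. Otherwise apply Theorem 1(b). $\blacksquare$

## 7. Root-$n$ Upper Bound

Throughout this section, $\mathcal H$ shatters no infinite VCL tree, and so it is UGC. We first attach a VC subclass of $\overline{\mathcal H}$ to each realizable sample. We then estimate the best error within one such subclass. Finally, relabeling finds a subclass whose best error is $L_P$.

### 7.1 Total Subclasses of Finite VC Dimension

The construction is a Cantor–Bendixson derivation in which neighborhoods of finite VC dimension take the place of isolated points. The use of countable ordinal ranks to secure measurability follows Bousquet et al. (2021).

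**Lemma 11.** *One can assign to each $\mathcal H$-realizable sample $\sigma$ a nonempty class $\mathcal K_\sigma\subseteq\overline{\mathcal H}$ of finite VC dimension, with the following properties.*

*(i) Every $\mathcal H$-realizable infinite sequence has a prefix $\sigma$ such that some member of $\mathcal K_\sigma$ agrees with the entire sequence.*

*(ii) The sets $\{(\sigma,\tau):\tau\text{ is realizable by }\mathcal K_\sigma\}$ and $\{\sigma:\mathrm{VC}(\mathcal K_\sigma)\ge k\}$, for $k\ge1$, are universally measurable.*

**Proof.** For a closed set $\mathcal K\subseteq\{0,1\}^{\mathcal X}$, let $\mathcal K'$ be the closed set obtained by deleting every $[\tau]$ with $\mathrm{VC}(\mathcal K\cap[\tau])<\infty$. We claim that
$$\mathcal K'\cap[\sigma]\ne\emptyset\iff\mathrm{VC}(\mathcal K\cap[\sigma])=\infty. \tag{5}$$
The forward implication is the definition. Conversely, if $\mathcal K'\cap[\sigma]$ is empty, the compact set $\mathcal K\cap[\sigma]$ is covered by finitely many deleted sets. A finite union of VC classes is a VC class, which proves (5).

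Define $\mathcal H^{(0)}=\overline{\mathcal H}$ and $\mathcal H^{(\xi+1)}=(\mathcal H^{(\xi)})'$, and take intersections at limit ordinals. Let $\Sigma_\xi$ be the set of samples realizable by $\mathcal H^{(\xi)}$. By (5),
$$\Sigma_{\xi+1}=\bigcap_{k\ge1}\Sigma_{\xi,k},\quad\text{where}\quad\Sigma_{\xi,k}=\big\{\sigma:\exists\mathbf x\in\mathcal X^k\ \forall\mathbf y\in\{0,1\}^k,\ \sigma(\mathbf x,\mathbf y)\in\Sigma_\xi\big\}. \tag{6}$$
Here $(\mathbf x,\mathbf y)$ is the sample that labels $\mathbf x$ by $\mathbf y$. At a limit ordinal, compactness gives $\Sigma_\xi=\bigcap_{\zeta<\xi}\Sigma_\zeta$.

The set $\Sigma_0$ consists of the $\mathcal H$-realizable samples, so it is a projection of a Borel set. By induction, $\Sigma_\xi$ and $\Sigma_{\xi,k}$ are analytic for every countable $\xi$.

Next we show that $\mathcal H^{(\xi)}$ is empty for some countable $\xi$. On VCL trees of finite depth shattered by $\mathcal H$, consider the relation "extends by one level." It is analytic. It is well-founded because there is no shattered infinite VCL tree. An analytic well-founded relation on a Polish space has countable rank (the Kunen–Martin theorem; Kechris, 1995, Theorem 31.1).

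We check by induction that a tree has rank at least $\xi$ whenever all its root-to-leaf samples lie in $\Sigma_\xi$. The zero and limit cases are immediate. If all these samples lie in $\Sigma_{\xi+1}$, then (6) lets us add a level so that all the new samples lie in $\Sigma_\xi$, which gives the successor case. Applied to the empty tree, this shows that $\mathcal H^{(\xi)}$ is empty once $\xi$ exceeds the countable rank of that tree.

Each $\sigma\in\Sigma_0$ therefore has a largest ordinal $\rho(\sigma)$ with $\sigma\in\Sigma_{\rho(\sigma)}$, and $\rho$ takes countably many values. Define
$$\mathcal K_\sigma=\mathcal H^{(\rho(\sigma))}\cap[\sigma].$$
This class is nonempty, and its VC dimension is finite by (5).

On the universally measurable set $\Sigma_\xi\setminus\Sigma_{\xi+1}$, the two conditions in (ii) read $\sigma\tau\in\Sigma_\xi$ and $\sigma\in\Sigma_{\xi,k}$. A countable union over $\xi$ proves (ii).

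For (i), let $\sigma_t$ be the prefixes of the sequence. The ordinals $\rho(\sigma_t)$ are nonincreasing, so they are constant from some $t_0$ onward. The classes $\mathcal K_{\sigma_t}$ with $t\ge t_0$ are then nested, nonempty and compact. Any function in their intersection belongs to $\mathcal K_{\sigma_{t_0}}$ and agrees with the whole sequence. $\blacksquare$

### 7.2 Estimation Within One Subclass

Fix $P$ and one of the classes $\mathcal K=\mathcal K_\sigma$. Let $d=\max\{1,\mathrm{VC}(\mathcal K)\}$ and $L(\mathcal K)=\inf_{g\in\mathcal K}\mathrm{er}_P(g)$.

We use progressive validation (Blum, Kalai, and Langford, 1999). Luedtke and van der Laan (2016) introduced this kind of martingale construction to handle non-unique optima.

Given $N$ examples, do the following for each $t=1,2,4,\dots$ with $t<N$.

1. Among the $\mathcal K$-realizable labelings of $X_1,\dots,X_t$ with the fewest mistakes, take the lexicographically first.
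2. Take its lexicographically first $\mathcal K$-realizable extension $\hat g_t$ to $X_1,\dots,X_{\min\{2t,N\}}$. An extension exists because the members of $\mathcal K$ are total functions.
3. Let $M_t$ be the number of mistakes of $\hat g_t$ on the added examples.

The estimate is $\Lambda_N(\mathcal K)=\frac1N\sum_tM_t$.

**Lemma 12.** *For a universal constant $C$,*
$$\mathbf E\Big|\min_{g\in\mathcal K}\widehat{\mathrm{er}}_t(g)-L(\mathcal K)\Big|\le C\sqrt{\frac{d\ln(2t+1)}t}. \tag{7}$$
*Moreover, $\sqrt N\big(\Lambda_N(\mathcal K)-L(\mathcal K)\big)\Rightarrow\mathcal N\big(0,L(\mathcal K)(1-L(\mathcal K))\big)$.*

**Proof.** Regard the data as a prefix of an infinite i.i.d. sequence. By Lemma 10, $\mathcal K$ has a finite $1/t$-cover $F_t\subseteq\mathcal K$ for each $t$. Lemma 9 applies to $F=\bigcup_tF_t$, and $\inf_{f\in F}\mathrm{er}_P(f)=L(\mathcal K)$.

*Reduction to $F$.* Put $k_t=(4d+4)\ln(2t+1)$. For a pair of functions in $\mathcal K$, let $u$ and $v$ count their disagreements on $X_1,\dots,X_t$ and on $X_{t+1},\dots,X_{2t}$, respectively. Let $B_t$ be the event that some pair has $v>3u+k_t$ or $u>3v+k_t$. It is measurable by Lemma 11(ii).

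Swap $X_i$ with $X_{t+i}$ independently with probability $1/2$ for each $i\le t$. This preserves the law of the data and the sum $s=u+v$. The two inequalities together say that $|v-u|>(s+k_t)/2$, which is impossible if $s=0$. Otherwise, Hoeffding's inequality bounds its conditional probability for a fixed pair by
$$2e^{-(s+k_t)^2/(8s)}\le2e^{-k_t/2}.$$
By Sauer's lemma there are at most $(2t+1)^{2d}$ pairs of labelings. Hence $\mathbf P(B_t)\le1/(2t^2)$.

Let $A_t$ be the event that $B_t$ fails and $\mathbf P(B_t\mid X_1,\dots,X_t)<1/2$. By Markov's inequality, $\mathbf P(A_t)\ge1-2/t^2$. We claim that on $A_t$,
$$\text{every }g\in\mathcal K\text{ differs from some }f\in F_t\text{ on at most }k_t+3\text{ of }X_1,\dots,X_t. \tag{8}$$
To see this, hold $X_1,\dots,X_t$ and $g$ fixed, and choose $f\in F_t$ with $P_X(f\ne g)\le1/t$. A fresh second half has $v\le1$ for this pair with probability at least $1/2$. So some second half has $v\le1$ and avoids $B_t$, which forces $u\le k_t+3$.

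By (8), the absolute value in (7) is at most $V_t+(k_t+3)/t$ on $A_t$. It is always at most one. Lemma 9 now gives (7).

*The super-root rate.* Let $f_t\in F_t$ be closest to $\hat g_t$ on $X_1,\dots,X_t$, with ties broken in a fixed order. It depends only on the first $t$ examples. On $A_t$,
$$\widehat{\mathrm{er}}_t(f_t)\le\inf_{f\in F}\widehat{\mathrm{er}}_t(f)+(k_t+3)/t. \tag{9}$$
We now apply the compactness argument behind (1). Fix $r>0$ and partition $F$ into finitely many cells of diameter at most $r$. There is $\gamma>0$ such that the infimum error of each cell either equals $L(\mathcal K)$ or exceeds $L(\mathcal K)+\gamma$.

Suppose $A_t$ holds. If $f_t$ lies in a cell of the second kind, then (9) gives $2V_t\ge\gamma-(k_t+3)/t$, an event of exponentially small probability. If it lies in a cell of the first kind, comparing it with the members of that cell gives
$$\mathrm{er}_P(f_t)-L(\mathcal K)\le W_t(r)+(k_t+3)/t.$$
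Take expectations and multiply by $\sqrt t$. Letting $t\to\infty$ and then $r\to0$, Lemma 9 yields
$$0\le\mathbf E\,\mathrm{er}_P(f_t)-L(\mathcal K)=o(t^{-1/2}). \tag{10}$$

*The limit law.* Let $M'_t$ count the mistakes of $f_t$ on the examples used for $M_t$. On $A_t$, property (8) and the failure of $B_t$ give $|M_t-M'_t|\le4k_t+9$. Summing over the powers of two,
$$\mathbf E\sum_t|M_t-M'_t|=O(\log^2N).$$
For $i\ge2$, let $t(i)$ be the largest power of two smaller than $i$, and put $e_i=\mathrm{er}_P(f_{t(i)})$. Then
$$\sum_tM'_t-(N-1)L(\mathcal K)=\sum_{i=2}^N\Big(\mathbf 1[f_{t(i)}(X_i)\ne Y_i]-e_i\Big)+\sum_{i=2}^N\big(e_i-L(\mathcal K)\big).$$
The last sum is nonnegative, and its expectation is $o(\sqrt N)$ by (10).

The first sum is a martingale with increments bounded by one. Its conditional variances are $e_i(1-e_i)$, whose average converges in mean to $L(\mathcal K)(1-L(\mathcal K))$ by (10). The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. $\blacksquare$

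### 7.3 Proof of the Upper Bound in Theorem 4

Put $m=\lfloor\sqrt n\rfloor$. Split the data into parts $S^0$ and $S^1$ of size $m$, and a part $S^2$ of size $N=n-2m$. List all finite binary strings $\mathbf y^1,\mathbf y^2,\dots$ in order of length. For large $n$, the estimator proceeds as follows.

1. For $j\le\ln m$, let $\sigma_j$ consist of the first $|\mathbf y^j|$ points of $S^0$, relabeled by $\mathbf y^j$.
2. Call such a $j$ *eligible* if $\sigma_j$ is $\mathcal H$-realizable and $\mathrm{VC}(\mathcal K_{\sigma_j})\le\ln m$. If no $j$ is eligible, return $0$.
3. For each eligible $j$, let $a_j$ be the least empirical error of $\mathcal K_{\sigma_j}$ on $S^1$. Let $\hat\jmath$ be the first eligible $j$ with $a_j\le\min_{i\text{ eligible}}a_i+m^{-1/4}$.
4. Return $\hat L_n=\Lambda_N(\mathcal K_{\sigma_{\hat\jmath}})$, computed on $S^2$.

The estimator is universally measurable by Lemma 11(ii). Its law does not change if $S^0$ is a prefix of a single infinite i.i.d. sequence $S^\infty=(X_i,Y_i)_{i\ge1}$, independent of $S^1$ and $S^2$. With this convention, $\sigma_j$ is defined for all $j$ and does not depend on $n$.

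*Some subclass is optimal.* Take $h^\star$ from Lemma 6(ii). The probability that $(X_i,h^\star(X_i))_{i\le t}$ is not realizable is at most $t\inf_{h\in\mathcal H}P_X(h\ne h^\star)=0$. So almost surely the whole sequence labeled by $h^\star$ is realizable. By Lemma 11(i), there are $j$ and $g\in\mathcal K_{\sigma_j}$ with $g(X_i)=h^\star(X_i)$ for all $i$.

By the UGC property, $\sup_{\mathcal H}|\widehat{\mathrm{er}}_t-\mathrm{er}_P|\to0$ almost surely along a deterministic subsequence. By Lemma 10, the same holds over $\overline{\mathcal H}$. Along this subsequence, almost surely,
$$\mathrm{er}_P(g)=\lim\widehat{\mathrm{er}}_t(g)=\lim\widehat{\mathrm{er}}_t(h^\star)=L_P.$$
Every subclass satisfies $L(\mathcal K_{\sigma_j})\ge L_P$, again by Lemma 10. So almost surely there is a least $j^\star$ with $L(\mathcal K_{\sigma_{j^\star}})=L_P$.

*That subclass is selected.* Condition on $S^\infty$. By (7), Markov's inequality and a union bound, with probability $1-O(m^{-1/4}\ln^2m)$ every eligible $j$ has
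$$|a_j-L(\mathcal K_{\sigma_j})|\le\tfrac12m^{-1/4}.$$
For large $m$ the index $j^\star$ is eligible, and on this event it passes the test in step 3. Each of the finitely many $j<j^\star$ with $\sigma_j$ realizable has a fixed positive gap $L(\mathcal K_{\sigma_j})-L_P$. It fails the test once $2m^{-1/4}$ is smaller than this gap.

Thus $\mathbf P(\hat\jmath=j^\star\mid S^\infty)\to1$ almost surely. Since $N/n\to1$, Lemma 12 gives the claimed limit law conditionally on almost every $S^\infty$. The limit does not depend on $S^\infty$, so bounded convergence removes the conditioning. $\blacksquare$

## 8. Slower Than Root-$n$ Is Arbitrarily Slow

We show that, given an infinite VCL tree, a lower confidence bound on $L_P$ cannot approach $L_P$ at any fixed rate. The proof runs the idea of Antos, Devroye, and Györfi (1999) along a random branch: a fixed random labeling of many points looks like pure noise until some point repeats.

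**Theorem 13.** *Suppose $\mathcal H$ shatters an infinite VCL tree, and let $R(n)\to0$. Let $\ell_n$ be statistics of $2n$ examples with $\mathbf P_P(\ell_n\ge L_P-R(n))\to1$ for every $P$. Then $\limsup_n\mathbf P_P(\ell_n>L_P)=1$ for some $P$.*

**Proof.** Set $d_1=n_1=1$ and $p_2=1/2$. For $k\ge2$, choose in turn:

- $n_k>n_{k-1}$ with $R(n_k)<p_k/4$;
- $d_k>d_{k-1}$ with $d_k\ge4kn_k^2$;
- $p_{k+1}=p_k/(4kn_k)$.

Then $\sum_{j>k}p_j\le p_k/(3kn_k)$. Put $p_1=1-\sum_{k\ge2}p_k>0$.

Draw a branch by choosing every edge uniformly at random, and draw independent fair bits $b_1,b_2,\dots$. Let $P$ spread mass $p_k$ uniformly over the $d_k$ points at level $d_k$ of the branch. These points receive the labels of the branch if $b_k=0$, and fair random labels if $b_k=1$. The branch is realizable and its points are distinct, so $L_P=\frac12\sum_kb_kp_k$.

Generate each of $2n_k$ examples by first drawing its level and its position within the node. These draws are independent of the branch and the bits. With probability at least $1-2/k$, no example comes from a level deeper than $d_k$, and no position at level $d_k$ repeats. In that case the observed labels at level $d_k$ are independent fair bits for either value of $b_k$.

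Hence the probability of the event
$$A_k=\Big\{\ell_{n_k}>\tfrac12\sum_{j<k}b_jp_j+\tfrac14p_k\Big\}$$
changes by at most $2/k$ when we condition on $b_k=0$ instead of $b_k=1$.

If $b_k=1$, then $\ell_{n_k}\ge L_P-R(n_k)$ implies $A_k$. By the hypothesis and bounded convergence, $\mathbf P(A_k\mid b_k=1)\to1$. Therefore $\mathbf P(A_k\mid b_k=0)\to1$ as well.

If $b_k=0$, then $A_k$ implies $\ell_{n_k}>L_P$. It follows that the random variables $(1-b_k)\,\mathbf P_P(\ell_{n_k}\le L_P)$ tend to zero in mean, and so almost surely along a deterministic subsequence. Almost surely, $b_k=0$ infinitely often along that subsequence. Any outcome with both properties gives the required $P$. $\blacksquare$

**Proof of the lower bound in Theorem 4.** Suppose $\hat L_n-L_P=O_P(R(n))$ for every $P$, where we may take $R(n)>0$. Put $\ell_n=\hat L_n-\sqrt{R(n)}$. Under every $P$, it lies in $[L_P-2\sqrt{R(n)},\,L_P]$ with probability tending to one. This contradicts Theorem 13. $\blacksquare$

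## 9. Classes Without Uniform Convergence

For the remaining classes, a lower confidence bound on $L_P$ cannot even be consistent. We replace pure noise by the empirical measure of a large noisy sample, and iterate as in Section 6.

**Theorem 14.** *Suppose $\mathcal H$ is not UGC. Let $\ell_n$ be statistics of $2n$ examples with $(L_P-\ell_n)^+=o_P(1)$ for every $P$. Then some $P$ has $L_P=0$ and $\limsup_n\mathbf P_P(\ell_n>0)=1$.*

**Proof.** Take $\mu$ from Lemma 8, and let $Q=\mu\times\mathrm{Bernoulli}(1/2)$. Call a finite tuple of points *free* if, for every $N\ge0$, appending $N$ independent draws from $\mu$ almost surely gives a shattered tuple. The empty tuple is free. By Fubini's theorem, a free tuple almost surely stays free when finitely many such draws are appended.

At step $k$ we have a measure $D_k$ of mass $1-w_k$, where $w_k>0$, supported on one labeling of a free tuple. Initially $D_1=0$, $w_1=1$ and $n_0=0$.

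Under $P_k=D_k+w_kQ$, every classifier has error at least $w_k/2$. So there is $n_k>n_{k-1}$ with $\mathbf P_{P_k}(\ell_{n_k}>0)\ge1-1/k$.

Let $\hat Q$ be the empirical measure of $4kn_k^2$ independent draws from $Q$. After averaging over $\hat Q$, a sample of size $2n_k$ from $D_k+w_k\hat Q$ can be coupled to equal a sample from $P_k$ unless one of these draws is used twice. That has probability at most $1/k$.

We can therefore fix an outcome $\hat Q$ for which the extended tuple is free and the event $\ell_{n_k}>0$ has probability at least $1-2/k$ under $D_k+w_k\hat Q$. Set
$$w_{k+1}=\frac{w_k}{2kn_k},\qquad D_{k+1}=D_k+(w_k-w_{k+1})\hat Q.$$

Let $P=\lim_kD_k$. By (2), $\mathbf P_P(\ell_{n_k}>0)\ge1-3/k$. Free tuples are shattered, so $L_P\le w_k$ for every $k$. Hence $L_P=0$. $\blacksquare$

**Proof of Theorem 3.** The four cases are exhaustive and disjoint by Lemma 6(i).

*Upper bounds.* If $\mathcal H$ is finite, Hoeffding's inequality gives $\mathbf P_P(\mathcal E_n=0)\to1$, so we may take $\hat\delta_n=0$.

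If there is no infinite VCL tree, take $\hat L_n$ from Theorem 4 and put
$$\hat\delta_n=\widehat{\mathrm{er}}'_n(\hat h_n)-\hat L_n+z/\sqrt n,\qquad z=\sqrt{2\ln(2/\alpha)}.$$
By Hoeffding's inequality, $\mathrm{er}_P(\hat h_n)-\widehat{\mathrm{er}}'_n(\hat h_n)$ exceeds $z/(2\sqrt n)$ with probability at most $\alpha/2$. The same holds asymptotically for $\hat L_n-L_P$, since the limit in Theorem 4 has variance at most $1/4$. So the certificate is valid. Both differences are $O_P(n^{-1/2})$, and hence so is the slack.

If $\mathcal H$ is UGC, put
$$\hat\delta_n=\widehat{\mathrm{er}}'_n(\hat h_n)-\min_{h\in\mathcal H}\widehat{\mathrm{er}}'_n(h)+2n^{-1/3}.$$
Validity follows from Hoeffding's inequality, applied to $\hat h_n$ and to a member of $\mathcal H$ with error at most $L_P+1/n$. The UGC property makes the slack $o_P(1)$.

*Lower bounds.* Under a finitely supported distribution, $\mathcal H$ has finitely many restrictions to the support, so an ERM has $\mathcal E_n=0$ with probability tending to one. Slack $o_P(n^{-1/2})$ would then give $\hat\delta_n^+=o_P(n^{-1/2})$ under every such distribution. For infinite $\mathcal H$ this contradicts Theorem 1(a).

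For the last two cases, take any learner and any valid certificate, and put
$$\ell_n=\widehat{\mathrm{er}}'_n(\hat h_n)-\hat\delta_n-n^{-1/3}.$$
With probability tending to one,
$$L_P-(\hat\delta_n-\mathcal E_n)-2n^{-1/3}\ \le\ \ell_n\ \le\ L_P-(\hat\delta_n-\mathcal E_n).$$
Validity and the right inequality give $\limsup_n\mathbf P_P(\ell_n>L_P)\le\alpha<1$ for every $P$.

If the slack were $O_P(R(n))$, the left inequality would give the hypothesis of Theorem 13 with rate $\sqrt{R(n)}+2n^{-1/3}$. If it were $o_P(1)$, it would give the hypothesis of Theorem 14. These yield contradictions in the third and fourth cases, respectively. $\blacksquare$

## 10. Conclusions and Future Directions

Multiple minima prevent the data from certifying the $o(n^{-1/2})$ convergence that a learner actually achieves. For ERM this holds on every infinite class, and for all learners it holds exactly when the class shatters an infinite Littlestone tree. The same convergence nevertheless gives asymptotically exact root-$n$ inference on the best error rate, whenever the class shatters no infinite VCL tree.

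Two questions remain. For real-valued losses, Proposition 5 settles the finite-sample question, but we have no characterization of the classes with asymptotically valid $o(n^{-1/2})$ certificates. Also, our subclasses lie in $\overline{\mathcal H}$ rather than in $\mathcal H$. We do not know whether a proper learner attains the $o(n^{-1/2})$ rate on every class with no infinite VCL tree.
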